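\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Counterexample}[Theorem]{Counterexample}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\bf Second-Order Cone Constraints with No Semidefinite Lift Satisfying the Constant-Rank Constraint Qualification Everywhere}
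\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.}
The conic constant rank constraint qualification (CRCQ) of Andreani et al.\ can fail for affine constraints. Results of Chieu, Trang and Yen imply that, for a single second-order cone, such a failure can always be removed by rewriting the constraint. We show that in general it cannot. By a CRCQ lift of a set we mean a description by affine second-order cone and semidefinite constraints, with any number of auxiliary variables, that satisfies CRCQ at every feasible point. First, we prove that a CRCQ lift forces certain cones of supporting functions to be spectrahedral. Then we consider the sets $\{(u,t,w)\mid u^2\le t,\ w\in tB\}$ with $B$ compact and convex. Such a set has a CRCQ lift exactly when $B$ is a joint numerical range, and one using only second-order cones exactly when $B$ is a polytope. Consequently, a set in $\R^4$ given by two second-order cone constraints and one linear inequality has no CRCQ lift of any size. Another set, given by one cone constraint and $2k$ linear inequalities, needs at least $2^k$ variables. Finally, there is no CRCQ lift of the doubly nonnegative cones of order at least three, or of the moment relaxations of order at least two of sets with nonempty interior in two or more variables.}
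\end{quote}

\section{Introduction}

Janin's constant rank constraint qualification (CRCQ) \cite{J84} allows the active gradients of a nonlinear program to be linearly dependent, as long as the pattern of dependence is locally constant. It yields sensitivity formulas and a second-order necessary condition valid for every Lagrange multiplier, and every system of linear inequalities satisfies it. Andreani et al.\ carried it over to second-order cone and semidefinite programs \cite{AHMRS} and then to reducible cones \cite{AHMR}. Their condition, also called CRCQ, is weaker than nondegeneracy and keeps the second-order property.

It is no longer automatic for linear data, however. Chieu, Trang and Yen \cite{CTY} showed that even its rank part, the facial constant rank (FCR) property, may fail for an affine constraint and need not pass from a point to its neighbors. For a single affine second-order cone constraint, they characterized CRCQ and proved it equivalent to the metric subregularity constraint qualification (MSCQ). They asked how far this extends to other linear conic programs, and which practical problems satisfy CRCQ.

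A constraint qualification is a property of a description of the feasible set, so the second question is a question about reformulation. For MSCQ the answer is known: facial reduction \cite{BW81} turns every feasible linear conic system into one with a Slater point. By \cite{CTY}, CRCQ can also be restored when there is a single second-order cone, because then either Slater's condition holds or the feasible set is polyhedral. We ask whether it can be restored in general. We allow all \emph{lifts}, that is, descriptions by affine second-order cone and semidefinite constraints of any size with auxiliary variables. A \emph{CRCQ lift} is one that satisfies CRCQ at every feasible point.

The answer is negative already for very small second-order cone programs. Each of the sets
\begin{align*}
S_1&:=\{(u,t,w)\in\R^{2}\times\R^2\mid u^2\le t,\ \|w\|\le t,\ w_2\ge0\},\\
S_2&:=\{(u,t,w)\in\R^{2}\times\R^2\mid u^2\le t,\ \|w\|\le t\},\\
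S_3&:=\{(u,t,w)\in\R^{2}\times\R^k\mid u^2\le t,\ |w_i|\le t\ \text{ for } i=1,\dots,k\}
\end{align*}
is given by strictly feasible affine second-order cone constraints. We prove that:
\begin{itemize}
\item $S_1$ has no CRCQ lift;
\item $S_2$ has a CRCQ lift, but none that uses only second-order cones;
\item every CRCQ lift of $S_3$ has at least $2^k$ variables, and $3\cdot2^k$ suffice.
\end{itemize}
These are instances of an exact characterization (Theorem~\ref{char}). It rests on a necessary condition valid for arbitrary convex sets (Theorem~\ref{main}). The same condition rules out CRCQ lifts of doubly nonnegative cones of order at least three, and of moment relaxations of order at least two of full-dimensional sets in two or more variables (Theorem~\ref{dnn}). All results hold for every choice of the reduction mappings in the definition of CRCQ.

Lifts of convex sets were studied systematically in \cite{GPT}. The obstructions of Fawzi \cite{Faw}, Averkov \cite{Ave}, Saunderson \cite{Sau} and Scheiderer \cite{Sch} exclude all lifts over given cones, so they do not apply to sets such as $S_1$, which have small lifts. Degeneracy has been proved for particular formulations, such as clique decompositions \cite{RK} and Boolean moment relaxations \cite{Kang}. Our results concern all lifts at once, and a condition weaker than nondegeneracy.

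Our starting point is the theorem of \cite{AHMR} that, under CRCQ, the second-order term of the Lagrangian does not depend on the multiplier. This alone is not enough, because a lift may be flat to second order at the point of interest. We show that a stronger form of this identity is inherited by all iterated linearizations. We then collect the resulting curvature terms, along a facial reduction sequence, into one linear matrix inequality.

Section 2 fixes the notation. Section 3 proves the inheritance property, and Section 4 derives the necessary condition. Section 5 contains the characterization and the applications, and Section 6 lists some open questions.

\section{Preliminaries}

We write $\Sy^N$ for the real symmetric $N\times N$ matrices and $\Sy^N_+$ for the positive semidefinite ones. Matrices carry the trace inner product and its norm. The symbol $X^*$ denotes the transpose or adjoint, and $X^\dagger$ the Moore--Penrose inverse. For a convex cone $\C$, $\C^*$ is its polar and $\ri\C$ its relative interior. The second-order cone is $\mathcal Q_m:=\{(y_0,y_r)\in\R\times\R^{m-1}\mid y_0\ge\|y_r\|\}$. Thus $\mathcal Q_1=\R_+$, and $\mathcal Q_3$ is isomorphic to $\Sy^2_+$.

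Throughout, $\K$ is a finite product of second-order cones and positive semidefinite cones. We use matrix notation for both kinds. Choose traceless symmetric matrices $E_1,\dots,E_{m-1}$ with $E_iE_j+E_jE_i=2\delta_{ij}I$, and identify $y\in\R^m$ with $y_0I+\sum_iy_iE_i$. This matrix has eigenvalues $y_0\pm\|y_r\|$. In this way
\[
\K=\E\cap\Sy^N_+,
\]
where $\E$ is a space of block-diagonal symmetric matrices that contains $I$ and is closed under squaring. The ambient space is $\E$, so this is only a linear change of coordinates.

A \emph{projection} will mean an orthogonal projection matrix belonging to $\E$, and $R\le U$ means $UR=R$. For a projection $P$, put $\E_P:=P\E P$ and $\K_P:=P\K P$. We use the following standard facts \cite{FK}.
\begin{itemize}
\item If $X,Y\in\E$, then $\E$ contains $XYX$, $X^\dagger$, the range projection $XX^\dagger$ and the kernel projection $I-XX^\dagger$.
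\item $\K$ is self-dual in $\E$. For $X,Y\in\K$, we have $\la X,Y\ra=0$ if and only if $XY=0$.
\item The faces of $\K$ are the cones $\K_P$. Each is a cone of the same kind as $\K$ in its span $\E_P$, with $P$ in place of $I$. Its relative interior consists of the elements with range projection $P$.
\item In a second-order cone block, $\dim\E_P=1$ for every projection $P\ne0,I$.
\item If $y\in\K$ has kernel projection $U$, the tangent cone is $T_\K(y)=\{h\in\E\mid UhU\succeq0\}$.
\end{itemize}

A \emph{reduction} of $\K$ at $\bar y\in\K$ \cite[Definition 3.135]{BS} consists of a pointed closed convex cone $\C$ and a $C^2$ mapping $\Xi$ defined near $\bar y$. It is required that $\Xi(\bar y)=0$, that $\nabla\Xi(\bar y)$ be onto, and that $y\in\K\Leftrightarrow\Xi(y)\in\C$ near $\bar y$. Let $P$ and $U$ be the range and kernel projections of $\bar y$. One reduction, with $\C=\K_U$, is the Schur complement $\Sigma(y):=UyU-Uy(PyP)^\dagger yU$. It satisfies
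\begin{equation}\label{schur}
\Sigma(\bar y+h)=UhU-Uh\bar y^\dagger hU+O(\|h\|^3).
\end{equation}
For any reduction, $\nabla\Xi(\bar y)^{-1}(\C)=T_\K(\bar y)$. Since $\C$ is pointed, $\ker\nabla\Xi(\bar y)=\{h\mid UhU=0\}$. After composing $\Xi$ with a linear isomorphism, we may therefore assume that it is \emph{normalized}: $\C=\K_U$ and $\nabla\Xi(\bar y)h=UhU$.

Consider a constraint $G(x)\in\K$, where $G:\R^n\to\E$ is $C^2$, with feasible set $\Omega$. Let $\bar x\in\Omega$, let $\Xi$ be a reduction at $G(\bar x)$, and put $\G:=\Xi\circ G$. Following \cite{AHMR,AHMRS}:
\begin{itemize}
\item The \emph{FCR property} holds at $\bar x$ if there is a neighborhood of $\bar x$ on which $\dim\nabla\G(x)^*(F^\perp)$ is constant for each face $F$ of $\C$.
\item \emph{CRCQ} holds at $\bar x$ if, in addition, $\nabla\G(\bar x)^*(\C^*)$ is closed.
\end{itemize}
We say that these conditions hold at a point if they hold for \emph{some} reduction there. This is the weakest reading, so our negative results cover the natural reductions of \cite{AHMRS,CTY}. \emph{Nondegeneracy} means that $\nabla\G(\bar x)$ is onto, and it implies CRCQ for every reduction. Under CRCQ we have $T_\Omega(\bar x)=\nabla\G(\bar x)^{-1}(\C)$, and every smooth function with a local minimum over $\Omega$ at $\bar x$ has a Lagrange multiplier there \cite{AHMR}.

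Let $\Pi_{F^\perp}$ be the orthogonal projector onto $F^\perp$. The FCR property says that each mapping $\psi:=\Pi_{F^\perp}\circ\G$ has constant rank near $\bar x$. The rank theorem then gives two facts.
\begin{itemize}
\item[(R1)] Every $d\in\ker\nabla\psi(\bar x)$ is the velocity at $\bar x$ of a $C^2$ curve along which $\psi$ is constant.
\item[(R2)] If $x$ is near $\bar x$ and $\psi(x)=\psi(\bar x)$, then $\im\nabla\psi(x)=\im\nabla\psi(\bar x)$.
\end{itemize}

\begin{Definition}
A \emph{lift} of a nonempty convex set $S\subset\R^p$, with $n$ variables, is a constraint
\begin{equation}\label{lift}
g(x):=Ax+b\in\K,\qquad x\in\R^n,
\end{equation}
together with an affine mapping $\pi$ that sends its feasible set $\Omega$ onto $S$. It is a \emph{second-order cone lift} if all factors of $\K$ are second-order cones. It is a \emph{CRCQ lift} if CRCQ holds at every point of $\Omega$.
\end{Definition}

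Linear equations are absorbed by parametrizing their solution set. We assume neither that $\Omega$ is bounded nor that it has a Slater point.

\section{The Facial Constant Rank Property and Iterated Linearizations}

In this section we isolate a second-order consequence of the FCR property and show that it survives repeated linearization.

\begin{Definition}\label{bal}
Let $\bar x$ be feasible for $G(x)\in\K$, and let $U$ be the kernel projection of $\bar y:=G(\bar x)$. The constraint is \emph{balanced} at $\bar x$ if
\begin{equation}\label{baleq}
\la\nu,\nabla^2G(\bar x)[d,d]\ra=2\la\nu,h\bar y^\dagger h\ra,\qquad h:=\nabla G(\bar x)d,
\end{equation}
for all projections $R\le U$, all $d$ with $UhR=0$, and all $\nu\in\E_R$ with $\nabla G(\bar x)^*\nu=0$. Its \emph{linearization} at $\bar x$ is the pair $(U(\im\nabla G(\bar x))U,\ \K_U)$.
\end{Definition}

When $\nu$ is the difference of two multipliers and $d$ is a critical direction, \eqref{baleq} is the independence of the multiplier proved in \cite{AHMR}. We need it also for directions that are not tangent to the feasible set.

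Two pairs, each made of a subspace and a cone, are \emph{isomorphic} if a linear isomorphism of the ambient spaces maps one onto the other.

\begin{Lemma}\label{inv}
Let $\bar x$ be feasible for $G(x)\in\K$.
\begin{itemize}
\item[$(i)$] For any reduction, the linearization at $\bar x$ is isomorphic to $(\im\nabla\G(\bar x),\C)$. The constraint is balanced at $\bar x$ if and only if
\[
\la\mu,\nabla^2\G(\bar x)[d,d]\ra=0
\]
whenever $F$ is a face of $\C$, $\nabla\G(\bar x)d\in\spn F$, $\mu\in\spn(\C^*\cap F^\perp)$ and $\nabla\G(\bar x)^*\mu=0$.
\item[$(ii)$] If the FCR property holds at $\bar x$, then the constraint is balanced at $\bar x$.
\item[$(iii)$] Let $\K'$ be a cone of the same kind as $\K$. Let $\Theta$ be a $C^2$ submersion with $y\in\K\Leftrightarrow\Theta(y)\in\K'$ near $G(\bar x)$. Then $G(x)\in\K$ and $\Theta(G(x))\in\K'$ have isomorphic linearizations at $\bar x$, and one is balanced at $\bar x$ if and only if the other is.
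\end{itemize}
\end{Lemma}

\begin{proof}
$(i)$ The stated condition is invariant under linear isomorphisms, so we may take $\Xi$ normalized. The first assertion is then immediate. The faces of $\C=\K_U$ are the cones $F=\K_{U-R}$ with $R\le U$. For such a face, $\spn(\C^*\cap F^\perp)=\E_R$, and $UhU\in\spn F$ if and only if $UhR=0$. By the chain rule, it suffices to prove that
\begin{equation}\label{sigma}
\la\nu,\nabla^2\Xi(\bar y)[h,h]\ra=-2\la\nu,h\bar y^\dagger h\ra\quad\text{for }\nu\in\E_R,\ h\in\E,\ UhR=0.
\end{equation}
For the Schur complement this follows from \eqref{schur}. It remains to show that the left side is the same for any two normalized reductions $\Xi$ and $\Xi'$.

Suppose first that $\nu\in\K_R$ and $UhU\in\K_{U-R}$. Since $\Xi'$ is a submersion, there is a curve $y(\tau)=\bar y+\tau h+o(\tau)$ with $\Xi'(y(\tau))=\tau UhU$. It lies in $\K$ for small $\tau\ge0$. The mapping $\Xi-\Xi'$ vanishes at $\bar y$ together with its derivative, so
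\[
0\le\la\nu,\Xi(y(\tau))\ra=\la\nu,(\Xi-\Xi')(y(\tau))\ra
=\tfrac{\tau^2}{2}\la\nu,\nabla^2(\Xi-\Xi')(\bar y)[h,h]\ra+o(\tau^2).
\]
Exchanging $\Xi$ and $\Xi'$ shows that the coefficient of $\tau^2$ is zero. This coefficient is linear in $\nu$ and quadratic in $h$. The cone $\K_R$ spans $\E_R$, and the admissible $h$ have nonempty interior in the subspace $\{h\mid UhR=0\}$. Hence \eqref{sigma} holds.

$(ii)$ Take a reduction with the FCR property, and let $F,d,\mu$ be as in $(i)$. By (R1), there is a $C^2$ curve $x(\tau)$ through $\bar x$ with velocity $d$ and $\G(x(\tau))\in\spn F$. Differentiate $\la\mu,\G(x(\tau))\ra=0$ twice at $\tau=0$. Since $\nabla\G(\bar x)^*\mu=0$, we obtain the condition in $(i)$.

$(iii)$ If $\Xi'$ is a reduction of $\K'$ at $\Theta(G(\bar x))$, then $\Xi'\circ\Theta$ is a reduction of $\K$ at $G(\bar x)$. The two constraints then have the same reduced mapping, and $(i)$ applies.
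\end{proof}

We regard a pair $(L,\K)$, with $L\subset\E$ a subspace, as the constraint $z\in\K$ on the variable $z\in L$. Let $z\in L\cap\K$ have kernel projection $V$. The linearization at $z$ is $(VLV,\K_V)$, and the pair is balanced at $z$ when
\begin{equation}\label{linbal}
\la\nu,hz^\dagger h\ra=0\quad\text{for all }R\le V,\ \ h\in L\text{ with }VhR=0,\ \ \nu\in\E_R\cap L^\perp.
\end{equation}
Call the pair \emph{hereditarily balanced} if, at every nonzero $z\in L\cap\K$, it is balanced and its linearization is hereditarily balanced. This is a definition by recursion on $\dim\K$. By Lemma~\ref{inv}$(iii)$, the property is invariant under isomorphism.

\begin{Theorem}\label{hered}
If the FCR property holds at all feasible points near $\bar x\in\Omega$, then the linearization at $\bar x$ is hereditarily balanced.
\end{Theorem}

\begin{proof}
We use induction on the dimension of the reduced cone. There is nothing to prove in dimension zero. Take a normalized reduction with the FCR property at $\bar x$, so that $\C=\K_U$, and put $L:=\im\nabla\G(\bar x)$. Let $z\in L\cap\K_U$ be nonzero with range projection $P$, and put $V:=U-P$. For the face $F=\K_P$, the projector onto $F^\perp$ is $\Pi h=h-PhP$.

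By (R1), there is a curve $x(\tau)$ through $\bar x$ such that
\[
z_\tau:=\G(x(\tau))\in\E_P,\qquad z_\tau=\tau z+o(\tau).
\]
For small $\tau>0$ we have $z_\tau\in\ri\K_P$. Hence $x(\tau)$ is feasible, and $\tau z_\tau^\dagger\to z^\dagger$ as $\tau\downarrow0$. Put $L_\tau:=\im\nabla\G(x(\tau))$. By (R2),
\begin{equation}\label{leaf}
\Pi L_\tau=\Pi L.
\end{equation}

It follows that $VL_\tau V=VLV$. So the linearization of $(L,\K_U)$ at $z$ equals that of $\G(x)\in\K_U$ at $x(\tau)$. By Lemma~\ref{inv}$(iii)$, it is isomorphic to the linearization of $G(x)\in\K$ at $x(\tau)$. Since $\dim\K_V<\dim\K_U$, it is hereditarily balanced by the induction hypothesis.

It remains to verify \eqref{linbal} at $z$. Let $R,h,\nu$ be as there. By \eqref{leaf}, we can choose $d_\tau$ such that $h_\tau:=\nabla\G(x(\tau))d_\tau$ satisfies $\Pi h_\tau=\Pi h$. The maps $\Pi\nabla\G(x(\tau))$ have constant rank, so their Moore--Penrose inverses are continuous and $d_\tau$ can be taken bounded. Since $h_\tau-h\in\E_P$, we have $h_\tau R=hR$. Since $\nu=\Pi\nu$, equation \eqref{leaf} gives $\nu\perp L_\tau$.

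By Lemma~\ref{inv}$(ii)$ and $(iii)$, the constraint $\G(x)\in\K_U$ is balanced at $x(\tau)$. Therefore
\[
\la\nu,\nabla^2\G(x(\tau))[d_\tau,d_\tau]\ra=2\la\nu,h_\tau z_\tau^\dagger h_\tau\ra=2\la\nu,hz_\tau^\dagger h\ra.
\]
The left side is bounded. Multiplying by $\tau$ and letting $\tau\downarrow0$ gives $\la\nu,hz^\dagger h\ra=0$.
\end{proof}

\section{A Necessary Condition for the Existence of CRCQ Lifts}

We now turn Theorem~\ref{hered} into a condition on the set $S$ alone. A \emph{certificate} of an affine function $f$ on $\R^n$ is an element $Y\in\K$ with $f(x)=\la Y,g(x)\ra$ for all $x$. Certificates are also the basic tool in \cite{GPT}. The next lemma is a quantitative form of uniform duality (compare \cite{Pat}).

\begin{Lemma}\label{cert}
Suppose that \eqref{lift} satisfies CRCQ at some $\bar x\in\Omega$. Then there is $\kappa>0$ such that every affine function $f$ with $\min_\Omega f=0$ has a certificate $Y$ with $\|Y\|\le\kappa\|f\|$.
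\end{Lemma}

\begin{proof}
Let $\K_P$ be the smallest face containing $g(\Omega)$, and choose $x^\circ\in\Omega$ with $g(x^\circ)\in\ri\K_P$. On the affine subspace $g^{-1}(\E_P)$, the constraint $g(x)\in\K_P$ satisfies Slater's condition. A Lagrange multiplier gives $Y_1\in\K_P$ with $f=\la Y_1,g(\cdot)\ra$ on this subspace. Evaluating at $x^\circ$ shows that $\|Y_1\|\le\kappa_1\|f\|$, with $\kappa_1$ independent of $f$.

The difference $f-\la Y_1,g(\cdot)\ra$ lies in the space of affine functions that vanish on $\Omega$. Fix a basis $f_1,\dots,f_m$ of this space. Each function $\pm f_i$ is minimized over $\Omega$ at $\bar x$, with value zero. By CRCQ it has a Lagrange multiplier there, which gives a certificate. Nonnegative combinations of these $2m$ certificates give a certificate of the difference with norm at most $\kappa_2\|f\|$. Adding $Y_1$ completes the proof.
\end{proof}

Let $\mathcal P(S)$ be the cone of affine functions on $\R^p$ that are nonnegative on $S$. Fix a linear space $\A$ of affine functions, put
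\[
\Phi:=\A\cap\mathcal P(S),
\]
and fix a function $c$ in the interior of $\Phi$ relative to $\A$.

\begin{Definition}
A function $\ell\in\Phi$ is \emph{accessible} if there are $\ell_i\in\mathcal P(S)$ and $s_i\in S$ such that
\[
\ell_i\to c\qquad\text{and}\qquad\ell_i(s_i)=\ell(s_i)=0<c(s_i)\quad\text{for all }i.
\]
\end{Definition}

Thus arbitrarily small perturbations of the objective $c$ have minimizers that also minimize $\ell$ but do not minimize $c$.

\begin{Theorem}\label{main}
Let \eqref{lift} be a lift of $S$ with $n$ variables, and let $\bar x\in\Omega$ satisfy $c(\pi(\bar x))=0$. Suppose that CRCQ holds at all feasible points near $\bar x$. Then there is a linear mapping $T:\A\to\Sy^r$, with $r\le n$, such that:
\begin{itemize}
\item[$(i)$] $T(c)\succ0$, and $T(\ell)\succeq0$ for all $\ell\in\Phi$;
\item[$(ii)$] $T(\ell)$ is singular for every accessible $\ell$.
\end{itemize}
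If the lift is a second-order cone lift, then $(i)$ and $(ii)$ also hold for some linear mapping into diagonal matrices, possibly of larger order.
\end{Theorem}

\begin{proof}
\emph{Step 1: certificates of the functions in $\Phi$.}
By a certificate of $\ell$ we mean one of $\ell\circ\pi$. For each $\ell\in\Phi$ there is $\varepsilon>0$ with $c-\varepsilon\ell\in\Phi$. Hence $\ell$ vanishes at $\pi(\bar x)$, and it has a certificate by Lemma~\ref{cert}.

Let $Y_c$ be a certificate of $c$ of maximal rank, and let $R$ be its range projection. Averaging with $Y_c$ shows that every certificate of $c$ lies in $\K_R$. If $Y$ and $Y'$ are certificates of $\ell$ and $c-\varepsilon\ell$, then $\varepsilon Y+Y'$ is a certificate of $c$. So every certificate of every $\ell\in\Phi$ lies in $\K_R$.

Put $L:=\im A+\R g(\bar x)$, which is the span of $g(\R^n)$.

\emph{Step 2: a facial reduction sequence.}
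Put $U_0:=I$ and $z_0:=g(\bar x)$. Given $z_j$, let $P_j$ be its range projection and put $U_{j+1}:=U_j-P_j$. Write $L_j:=U_jLU_j$. Since $\la Y_c,z_0\ra=0$, we have $R\le U_1$.

Suppose that $j\ge1$, $R\le U_j$ and $R\ne U_j$. We claim that there is a nonzero $z_j\in L_j\cap\K$ with $\la Y_c,z_j\ra=0$. If not, the subspace $L_j\cap Y_c^\perp$ meets $\K_{U_j}$ only at the origin. By separation, it is orthogonal to some $W\in\ri\K_{U_j}$. Then $W=\alpha Y_c+\nu$ with $\alpha\in\R$ and $\nu\in\E_{U_j}\cap L^\perp$. For small $\varepsilon>0$, the matrix
\[
Y_c+\varepsilon\nu=(1-\varepsilon\alpha)Y_c+\varepsilon W
\]
is a certificate of $c$ with range projection $U_j$. This contradicts the choice of $Y_c$ and proves the claim.

With this $z_j$ we have $R\le U_{j+1}$. The ranks of the $U_j$ decrease for $j\ge1$, so $U_q=R$ for some $q\ge1$. Thus
\begin{equation}\label{part}
I=P_0+\dots+P_{q-1}+R.
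\end{equation}

The pair $(L_1,\K_{U_1})$ is the linearization of \eqref{lift} at $\bar x$. For $1\le j<q$, the pair $(L_{j+1},\K_{U_{j+1}})$ is the linearization of $(L_j,\K_{U_j})$ at $z_j$. We conclude that, for $0\le j<q$,
\begin{equation}\label{key}
\la\nu,hz_j^\dagger h\ra=0\quad\text{if }\nu\in\E_R\cap L^\perp,\ h\in L,\ U_{j+1}hR=0.
\end{equation}
For $j\ge1$, this is Theorem~\ref{hered} and \eqref{linbal} applied to $U_jhU_j$. For $j=0$, it is Lemma~\ref{inv}$(ii)$, because $\nabla^2g=0$ and adding a multiple of $z_0$ to $h$ does not change $hR$.

\emph{Step 3: construction of $T$.}
Consider the spaces of $N\times N$ matrices
\[
\mathcal D:=\{hR\mid h\in L\},\qquad
\mathcal D_j:=\{X\in\mathcal D\mid U_{j+1}X=0\},\qquad
\B_j:=P_j\mathcal D_j.
\]
Since $z_0R=0$, we have $\dim\mathcal D\le n$. The mapping $X\mapsto P_jX$ sends $\mathcal D_j$ onto $\B_j$ and has kernel $\mathcal D_{j-1}$, where $\mathcal D_{-1}=\{0\}$. Hence $\B:=\B_0\times\dots\times\B_{q-1}$ has dimension $r\le n$.

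For $Y\in\E_R$, define a quadratic form on $\B$ by
\[
\theta_Y(X_0,\dots,X_{q-1}):=\sum_{j=0}^{q-1}\tr\big(YX_j^*z_j^\dagger X_j\big).
\]
If $X_j=P_jhR$, the $j$th term equals $\la Y,hz_j^\dagger h\ra$. So \eqref{key} says that $\theta_\nu=0$ for all $\nu\in\E_R\cap L^\perp$.

Every $\ell\in\A$ is a difference of two elements of $\Phi$. By Step 1, $\ell\circ\pi=\la Y,g(\cdot)\ra$ for some $Y\in\E_R$, and this $Y$ is unique modulo $\E_R\cap L^\perp$. Therefore $T(\ell):=\theta_Y$ is well defined and linear in $\ell$. We identify it with its matrix in a fixed basis of $\B$.

If $\ell\in\Phi$ has certificate $Y$, then $\theta_Y=\sum_j\|(z_j^\dagger)^{1/2}X_jY^{1/2}\|^2$. Hence $T(\ell)\succeq0$. Since $X_j=P_jX_j$, we also get
\begin{equation}\label{ker}
\ker T(\ell)=\{(X_0,\dots,X_{q-1})\in\B\mid X_jY=0\text{ for all }j\}.
\end{equation}
For $Y=Y_c$ this kernel is trivial, because $X_j=X_jR$. This proves $(i)$.

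\emph{Step 4: accessible functions.}
Let $\ell$ be accessible, with certificate $Y$ and sequences $\ell_i,s_i$. Choose $x_i\in\Omega$ with $\pi(x_i)=s_i$, and put $y_i:=g(x_i)$. By Lemma~\ref{cert}, the $\ell_i$ have bounded certificates $Y_i$. Passing to a subsequence, we may assume that $Y_i\to Y_\infty$. The limit is a certificate of $c$, so $Y_\infty\in\K_R$.

From $\ell_i(s_i)=\ell(s_i)=0$ we get $y_iY_i=0$ and $y_iY=0$. Consequently,
\[
0<c(s_i)=\tr(Ry_iY_\infty)=\tr\big(Ry_i(Y_\infty-Y_i)\big)\le\|y_iR\|\,\|Y_\infty-Y_i\|.
\]
If $\lambda$ is the least positive eigenvalue of $Y_c$, then $\lambda\|Ry_iR\|\le\la Y_c,y_i\ra=c(s_i)$. Hence
\[
y_iR\ne0\qquad\text{and}\qquad\|Ry_iR\|=o(\|y_iR\|).
\]
Let $X\in\mathcal D$ be a cluster point of $y_iR/\|y_iR\|$. Then $X\ne0$, $RX=0$ and $XY=0$. By \eqref{part}, there is a largest index $j$ with $P_jX\ne0$, and then $U_{j+1}X=0$. Thus $P_jX$ is a nonzero element of $\B_j$ with $P_jXY=0$. By \eqref{ker}, $T(\ell)$ is singular, which proves $(ii)$.

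\emph{Step 5: second-order cone lifts.}
Denote the blocks of a matrix by superscripts. Suppose that $X^{(a)}\ne0$ for some $X\in\B_j$. Then $R^{(a)}$ and $P_j^{(a)}$ are nonzero and mutually orthogonal, so $R^{(a)}\ne0,I$. Every $Y\in\K_R$ therefore has $Y^{(a)}=\lambda_aR^{(a)}$ for a scalar $\lambda_a\ge0$, and $X^{(a)}Y^{(a)}=\lambda_aX^{(a)}$.

By \eqref{ker}, $\ker T(\ell)$ depends only on which of these scalars vanish. So it takes finitely many values as $\ell$ ranges over $\Phi$. Choose one nonzero vector in each nontrivial kernel, say $v_1,\dots,v_m$. The diagonal matrix with entries $\la v_i,T(\ell)v_i\ra$ is linear in $\ell$ and satisfies $(i)$ and $(ii)$.
\end{proof}

\begin{Corollary}\label{spec}
Under the assumptions of Theorem~\ref{main}, suppose that every boundary point of $\Phi$ in $\A$ is accessible. Then $\Phi=\{\ell\in\A\mid T(\ell)\succeq0\}$. If the lift is a second-order cone lift, then $\Phi$ is polyhedral.
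\end{Corollary}

\begin{proof}
Let $\ell\in\A\setminus\Phi$. The open segment from $c$ to $\ell$ contains a boundary point $\ell'$ of $\Phi$. If $T(\ell)\succeq0$, then $T(\ell')\succ0$, contrary to Theorem~\ref{main}$(ii)$. The same argument applies to the diagonal mapping.
\end{proof}

\begin{Remark}
When $S$ is a closed convex cone and $\pi(\bar x)=0$, Theorem~\ref{main} also holds for nonlinear $C^2$ constraints $G(x)\in\K$ with a convex feasible set. Indeed, the constraint $\nabla\G(\bar x)d\in\C$ has feasible set $T_\Omega(\bar x)$. This set contains $\Omega-\bar x$, and $\nabla\pi$ maps it into $T_S(0)=S$. So the linearized constraint is a lift of $S$. It satisfies CRCQ at the origin, and it is hereditarily balanced by Theorem~\ref{hered}. The proof above uses nothing else.
\end{Remark}

\section{Characterization of CRCQ Lifts for a Class of Conic Constraints}

This section shows that the necessary condition is also sufficient for the sets
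\[
S(B):=\{(u,t,w)\in\R\times\R\times\R^k\mid u^2\le t,\ w\in tB\},
\]
where $B\subset\R^k$ is nonempty, compact and convex. We call $B$ a \emph{joint numerical range} of order $s$ if there are $T_1,\dots,T_k\in\Sy^s$ with
\begin{equation}\label{nr}
B=\{(\la T_1,W\ra,\dots,\la T_k,W\ra)\mid W\in\Sy^s_+,\ \tr W=1\}.
\end{equation}
A compact convex set is determined by the affine functions that are nonnegative on it. Hence \eqref{nr} is equivalent to the following condition (see \cite{RG} for this duality):
\begin{equation}\label{nrdual}
\alpha+\la a,v\ra\ge0\ \text{ for all }v\in B\quad\Longleftrightarrow\quad\alpha I+\sum_ia_iT_i\succeq0.
\end{equation}
Let $s(B)$ denote the least possible order.

\begin{Theorem}\label{char}
Let $B\subset\R^k$ be nonempty, compact and convex.
\begin{itemize}
\item[$(i)$] $S(B)$ has a CRCQ lift if and only if $B$ is a joint numerical range. In that case, the least number $n(B)$ of variables of a CRCQ lift satisfies
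\[
s(B)\le n(B)\le2s(B)^2+s(B)-1.
\]
\item[$(ii)$] $S(B)$ has a second-order cone CRCQ lift if and only if $B$ is a polytope. If $B$ has $m$ vertices, then $s(B)=m$, and there is such a lift with $3m-1$ variables.
\end{itemize}
The lifts that give the upper bounds are nondegenerate at every feasible point. The necessity assertions and the lower bound need CRCQ only at the feasible points near one preimage of the origin.
\end{Theorem}

\begin{proof}
\emph{Necessity.} Let $\A$ consist of the functions $\ell=\alpha t+\la a,w\ra$, and let $c:=t$. Then $\ell\in\Phi$ if and only if $\alpha+\la a,v\ra\ge0$ on $B$. Since $B$ is bounded, $c$ is interior to $\Phi$, and $c$ vanishes at the origin.

If $\ell$ is a boundary point of $\Phi$, then $\alpha+\la a,v\ra=0$ for some $v\in B$. For $\varepsilon>0$, put
\[
\ell_\varepsilon:=t-2\varepsilon u+\varepsilon^2,\qquad s_\varepsilon:=(\varepsilon,\varepsilon^2,\varepsilon^2v)\in S(B).
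\]
On $S(B)$ we have $\ell_\varepsilon\ge(u-\varepsilon)^2\ge0$. Moreover, $\ell_\varepsilon(s_\varepsilon)=\ell(s_\varepsilon)=0<c(s_\varepsilon)$, and $\ell_\varepsilon\to c$ as $\varepsilon\downarrow0$. So $\ell$ is accessible.

Now take a lift with $n$ variables that satisfies CRCQ at the feasible points near a preimage of the origin. Corollary~\ref{spec} gives $\Phi=\{\ell\mid T(\ell)\succeq0\}$ with $T$ of order at most $n$. After a congruence, $T(c)=I$, and we obtain \eqref{nrdual}. Thus $s(B)\le n$. For a second-order cone lift, $\Phi$ is polyhedral, so $B$ is a polytope.

\emph{Sufficiency in $(i)$.} Given \eqref{nr}, consider the matrices
\[
Z=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{12}^*&Z_{22}\end{pmatrix}\in\Sy^{2s}_+\quad\text{with}\quad\tr Z_{11}=1,
\]
and put $u:=\tr Z_{12}$, $t:=\tr Z_{22}$ and $w_i:=\la T_i,Z_{22}\ra$. The $2\times2$ matrix of block traces is positive semidefinite, so $u^2\le t$. Also $w\in tB$ by \eqref{nr}. Conversely, let $(u,t,tv)\in S(B)$, and let $W$ represent $v$ in \eqref{nr}. This point is the image of
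\[
Z=\begin{pmatrix}W&uW\\uW&tW\end{pmatrix}.
\]
So we have a lift with $s(2s+1)-1$ variables.

The hyperplane $\tr Z_{11}=1$ has normal $J:=\operatorname{diag}(I,0)$. Nondegeneracy fails at a feasible $Z$ only if $J\in\E_U$, where $U$ is the kernel projection of $Z$. This would give $\la J,Z\ra=0$, whereas $\la J,Z\ra=1$.

\emph{Sufficiency in $(ii)$.} A polytope with $m$ vertices satisfies \eqref{nr} with diagonal matrices $T_i$ of order $m$. In the construction above, restrict $Z_{11},Z_{12},Z_{22}$ and $W$ to be diagonal. The cone becomes $(\Sy^2_+)^m\cong\mathcal Q_3^m$. The same argument gives a nondegenerate lift with $3m-1$ variables.

Finally, for any representation \eqref{nrdual} of order $s$, the polynomial $\det(\alpha I+\sum_ia_iT_i)$ is a nonzero form of degree $s$. It vanishes on each of the $m$ facets of $\Phi$, so it has $m$ distinct linear factors. Hence $s\ge m$.
\end{proof}

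We now return to the three sets of the Introduction. Here and below, determinants are used as in Helton and Vinnikov \cite{HV}.

\begin{Counterexample}
Let $B:=\{w\in\R^2\mid\|w\|\le1,\ w_2\ge0\}$, so that $S(B)=S_1$. Suppose that \eqref{nrdual} holds. For $\vartheta\in[0,\pi]$, the function $1-w_1\cos\vartheta-w_2\sin\vartheta$ has minimum zero on $B$. Hence
\[
\det(I-T_1\cos\vartheta-T_2\sin\vartheta)=0
\]
on $[0,\pi]$, and by analyticity for all $\vartheta$. Taking $\vartheta=-\pi/2$ shows that $I+T_2$ is singular. But $w_2\ge0$ on $B$, so $T_2\succeq0$, a contradiction. By Theorem~\ref{char}, $S_1$ has no CRCQ lift. More precisely, in every lift of $S_1$, each feasible preimage of the origin is a limit of feasible points at which CRCQ fails.

The constraints $\|w\|\le t$, $w_2\ge0$ alone satisfy CRCQ everywhere. At the vertex, the reduced mapping is linear and Slater's condition gives the closedness requirement. At all other points they are nondegenerate. The constraint $u^2\le t$ alone is also nondegenerate. Thus the sets with a CRCQ lift are not closed under intersection.
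\end{Counterexample}

\begin{Example}
The unit disc is a joint numerical range of order two, and it is not a polytope. Hence $S_2$ has a CRCQ lift over $\Sy^4_+$, but no second-order cone CRCQ lift.
\end{Example}

\begin{Example}
The cube $[-1,1]^k$ has $2^k$ vertices. The corresponding set $S_3$ is the epigraph of $\max\{u^2,\|w\|_\infty\}$. Every CRCQ lift of it has at least $2^k$ variables, and $3\cdot2^k-1$ suffice.

By contrast, the epigraph of $u^2+\|w\|_\infty$ has a CRCQ lift with $k+3$ variables. It is the image of the set $\{u^2\le t_1,\ |w_i|\le t_2\text{ for all }i\}$ under $t=t_1+t_2$.
\end{Example}

Theorem~\ref{main} also applies to standard semidefinite models. A matrix is \emph{doubly nonnegative} if it is positive semidefinite and has nonnegative entries.

\begin{Theorem}\label{dnn}
The following sets have no CRCQ lift:
\begin{itemize}
\item[$(i)$] the cone of doubly nonnegative matrices of order $m\ge3$;
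\item[$(ii)$] the feasible set of Lasserre's moment relaxation \cite{Las} of order $d\ge2$, for any finite system of polynomial inequalities in at least two variables whose solution set has nonempty interior.
\end{itemize}
\end{Theorem}

\begin{proof}
In both cases the set has a linear image $S\subset\Sy^3$ with two properties. Every matrix in $S$ is doubly nonnegative, and $S$ contains $vv^*$ for all $v=(1,v_1,v_2)$ with $v_1,v_2\ge0$ small.

In case $(i)$, take a principal submatrix. In case $(ii)$, the feasible points are linear functionals $y$ on the polynomials in $\xi$ of degree at most $2d$. They are nonnegative on squares, and they include the evaluation at each solution of the system. After a translation, the origin is an interior solution. Map $y$ to the matrix $(y(p_ip_j))$, where $(p_0,p_1,p_2):=(1,\xi_1^2,\xi_2^2)$. Each product $p_ip_j$ is the square of a polynomial of degree at most two, so both properties hold.

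A CRCQ lift of the original set would give one of $S$. Index the matrices $X\in\Sy^3$ by $0,1,2$, and let $\A$ be spanned by $X_{11},X_{12},X_{22}$. For $\alpha,\beta\in\R$, put
\[
\ell_{\alpha,\beta}:=\alpha^2X_{11}+2\alpha\beta X_{12}+\beta^2X_{22}\in\Phi,\qquad c:=\ell_{1,1}.
\]
The entries of $X$ are nonnegative on $S$, so $c$ is interior to $\Phi$. It vanishes at $vv^*$ for $v=(1,0,0)$.

Let $\alpha>0>\beta$. For small $\varepsilon>0$, put
\[
v_\varepsilon:=(1,-\varepsilon\beta,\varepsilon\alpha),\qquad e_\varepsilon:=(\varepsilon(\beta-\alpha),1,1).
\]
The functions $X\mapsto\la e_\varepsilon,Xe_\varepsilon\ra$ lie in $\mathcal P(S)$, tend to $c$, and vanish at $v_\varepsilon v_\varepsilon^*$. At that point $\ell_{\alpha,\beta}=0<c$. So $\ell_{\alpha,\beta}$ is accessible.

By Theorem~\ref{main}, the polynomial $(\alpha,\beta)\mapsto\det T(\ell_{\alpha,\beta})$ vanishes on an open quadrant, and hence identically. This contradicts $T(\ell_{1,1})\succ0$.
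\end{proof}

In case $(ii)$, the function $c$ corresponds to $(\xi_1^2+\xi_2^2)^2$. This is the form at which Delzell \cite{Del} found that representations by sums of squares of quadratic forms must be discontinuous.

\section{Concluding Remarks}

For one affine second-order cone constraint, CRCQ and MSCQ are equivalent \cite{CTY}, and both can be restored by reformulation. With several constraints, MSCQ can still be restored by facial reduction. Restoring CRCQ at every feasible point, however, may require exponentially many variables, may require semidefinite blocks, or may be impossible.

Three questions remain open. The first is whether every set given by one second-order cone constraint and finitely many linear inequalities has a CRCQ lift. The second is whether CRCQ can always be restored at a single prescribed point, since our arguments use it on a neighborhood. The third is which sets have CRCQ lifts over other reducible cones.

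\end{document}
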